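\documentclass[letterpaper,10pt,conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\LARGE \bf Existence of Interval Observers for Uncertain Nonlinear Systems Is Undecidable from Jacobian Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that no algorithm can decide, from rational bounds on the Jacobians of the dynamics and the observations, whether all systems obeying these bounds admit an input-to-state stable (ISS) interval observer of unrestricted structure. This holds in a fixed, large dimension, for both continuous-time (CT) and discrete-time (DT) systems. In DT, one uncertain entry in the Jacobian of the dynamics and one nonlinear sensor suffice. Consequently, no computable finite system of matrix inequalities is necessary and sufficient for existence, and the optimal $\mathcal{H}_\infty$ gain, when finite, has no computable bound in terms of the size of the data. In addition, we give an exact, terminating test when the transfer matrix from the nonlinear state equations to the linear sensors has full column rank. In DT, a rank deficiency of one already leads to undecidability. Finally, for DT systems, we show that deciding existence up to a given tolerance on the bounds is PSPACE-complete, and that approximating the optimal $\mathcal{H}_\infty$ gain within an exponential factor is PSPACE-hard.
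\end{abstract}

\section{Introduction}
Safety monitoring, fault diagnosis and robust control rely on guaranteed bounds for states that are not measured. When the uncertainties are only known to be bounded, \emph{interval observers} supply such bounds \cite{gouze,efimov}. Before tuning an observer, however, a designer needs to know whether one exists. For linear time-invariant systems the answer is complete: an input-to-state stable (ISS) interval observer exists exactly when the system is detectable, provided that time-varying \cite{mazenc} or redundant \cite{zhu} coordinates are allowed.

For nonlinear systems, a common approach is to describe the nonlinearities by entrywise bounds on their Jacobians. Khajenejad and Yong \cite{source} combined such bounds with mixed-monotone decompositions. They obtained linear matrix inequalities (LMIs) that yield an ISS interval observer and minimize an $\mathcal{H}_\infty$ bound on its width, for continuous-time (CT) and discrete-time (DT) systems with nonlinear observations. Related designs use coordinate transformations, mixed-integer programs or additional gains \cite{tahir,pati22,pati25}, and a parallel literature treats point-valued observers \cite{zemouche}. These conditions are only sufficient. When they are infeasible, it is unclear whether a richer observer would succeed or whether none exists. Since the conditions read nothing but the Jacobian bounds, the best possible outcome of this line of work would be a test that succeeds exactly when all systems with the given bounds have an interval observer.

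Earlier complexity results do not exclude such a test. Robust nonsingularity of interval matrices is NP-hard \cite{poljak}, and the existence of coordinates that make a realization positive is $\exists\R$-complete \cite{liu}, but both are decidable. So is pathwise observability of switched linear systems with finitely many modes \cite{babaali}. Observability and stability are undecidable for a fully specified piecewise affine DT system \cite{sontag95,bbkpt,bbkt}. These results, which are the closest to ours, store a program in the regions where the different slopes apply, and Jacobian bounds discard that information. Boundedness of all products of a set of matrices is also undecidable \cite{bt}, but this concerns marginal stability, whereas ISS requires strict decay.

In this paper, we show that the desired test does not exist. The mechanism is that the difference of two trajectories with equal outputs is confined to a nonconvex cone, and this cone can force the difference to carry out a computation. After characterizing existence (Theorem~\ref{thm:char}), we prove that it is undecidable in a fixed dimension, in CT and in DT (Theorem~\ref{thm:main}). This remains true if only smooth plants without inputs are considered, or if all sensors are linear. We then give an exact test under a rank condition, which in DT cannot be relaxed by even one unit (Theorem~\ref{thm:test}). Finally, we show that a tolerance on the bounds makes the DT problem decidable but PSPACE-complete (Theorem~\ref{thm:approx}).

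\section{Preliminaries}
\emph{Notation.} Inequalities and $|\cdot|$ are entrywise, $\circ$ is the entrywise product, $\one$ is a vector of ones, and $(a)_+\triangleq\max(a,0)$. By $\|\cdot\|$ we denote the $\infty$-norm and its induced matrix norm. In CT, $\T=\R_{\ge0}$, $x_t^+=\dot x_t$, trajectories are locally absolutely continuous, and other given signals are measurable and locally bounded. In DT, $\T=\{0,1,\dots\}$, $x_t^+=x_{t+1}$, and $\int_s^t$ is the sum over the integers in $[s,t)$. Further, $\|x\|_{\ell_\infty}\triangleq\sup_t\|x_t\|$ and $\|x\|_{\ell_2}^2\triangleq\int_0^\infty\|x_t\|^2$ (an upper integral if $x$ is not measurable). For an affine function $g(a)$, we write $g(\mu,a)$ for the linear function obtained by multiplying its constant term by $\mu$. Smooth means $C^\infty$.

We will use the following known results.

\begin{prop}[Interval Matrices, \cite{oettli}]\label{prop:op}
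Let $F\ge0$. Then $p=(A+F\circ U)e$ for some matrix $U$ with entries in $[-1,1]$ if and only if $|p-Ae|\le F|e|$. One may take $U_{ij}=\operatorname{sgn}(e_j)(p-Ae)_i/(F|e|)_i$, with $0/0=0$.
\end{prop}

\begin{prop}[Immortality, \cite{hooper}]\label{prop:hooper}
It is undecidable whether a given one-tape Turing machine runs forever from some configuration. A configuration consists of an arbitrary state and an arbitrary two-sided infinite tape.
\end{prop}

\begin{prop}[Real Arithmetic, \cite{tarski}]\label{prop:tarski}
The truth of first-order sentences built from polynomial inequalities with real algebraic coefficients in real variables is decidable.
\end{prop}

\begin{prop}[Kronecker and Masser, cf.\ \cite{masser,ow}]\label{prop:torus}
Let $\omega_1,\dots,\omega_k$ be algebraic numbers of modulus one, and let $\mathcal{L}\triangleq\{m\in\mathbb{Z}^k:\prod_j\omega_j^{m_j}=1\}$. A basis of $\mathcal{L}$ is computable, and the closure of $\{(\omega_j^t)_j:t=0,1,\dots\}$ is
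\[
\textstyle\{z\in\mathbb{C}^k:\ |z_j|=1\ \forall j,\ \ \prod_jz_j^{m_j}=1\ \forall m\in\mathcal{L}\}.
\]
The same holds for $\{(\exp(\mathrm{i}\theta_jt))_j:t\ge0\}$ with real algebraic $\theta_j$ and $\mathcal{L}\triangleq\{m\in\mathbb{Z}^k:\sum_jm_j\theta_j=0\}$.
\end{prop}

\begin{prop}[Periodic Satisfiability, \cite{orlin}]\label{prop:orlin}
Given a conjunction $\Phi(z,z')$ of three-literal clauses in Boolean vectors $z,z'\in\{-1,1\}^d$, it is PSPACE-complete to decide whether some infinite sequence satisfies $\Phi(z_t,z_{t+1})$ for all $t$.
\end{prop}

\section{Problem Formulation}
\noindent\textbf{\emph{System Assumptions.}} We study CT and DT plants
\begin{equation}\label{eq:plant}
\G:\quad x_t^+=f(x_t,u_t)+w_t,\qquad y_t=h(x_t,u_t)+v_t,
\end{equation}
with state $x_t\in\R^n$, output $y_t\in\R^l$ and an input $u_t$, which may be absent, taking values in a compact set. The uncertainties satisfy $x_0\in[\underline x_0,\overline x_0]$, $w_t\in[\underline w_t,\overline w_t]$ and $v_t\in[\underline v_t,\overline v_t]$. The vector $\Delta_t$ stacks the widths $\overline w_t-\underline w_t$ and $\overline v_t-\underline v_t$. This is the setting of \cite{source} with additive noise.

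\begin{assumption}\label{ass:jac}
The mappings $f,h$ are continuous, are continuously differentiable in $x$, and satisfy everywhere
\[
|\partial f/\partial x-A|\le F,\qquad|\partial h/\partial x-C|\le H .
\]
\end{assumption}

\begin{assumption}\label{ass:data}
The mappings $f,h$ and the initial interval are known. At time $t$, the inputs, outputs and noise bounds up to time $t$ are known.
\end{assumption}

We call $\J\triangleq(A,F,C,H)$, with $F,H\ge0$, the \emph{Jacobian bounds}, and write $\mathfrak{G}(\J)$ for the class of all plants satisfying Assumption~\ref{ass:jac}. A zero row of $F$ or $H$ corresponds to a state equation or a sensor that is linear in $x$. The class contains the bilinear plant $\G_\J$ given by
\[
f=(A+F\circ U)x,\qquad h=(C+H\circ V)x,
\]
whose input $u=(U,V)$ has entries in $[-1,1]$.

\begin{defn}[Interval Framer]
A framer for $\G$ is any causal map from the data in Assumption~\ref{ass:data} to vectors $\underline x_t,\overline x_t$ such that $\underline x_t\le x_t\le\overline x_t$ for all admissible trajectories and all $t\in\T$. Its error is $\varepsilon_t\triangleq\overline x_t-\underline x_t$.
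\end{defn}

\begin{defn}[ISS and Interval Observer]
A framer is ISS, and is then called an interval observer, if there are $\beta\in\mathcal{KL}$ and $\rho\in\mathcal{K}_\infty$ such that, for all data and all $t\in\T$,
\[
\|\varepsilon_t\|\le\beta(\|\varepsilon_0\|,t)+\rho(\|\Delta\|_{\ell_\infty}).
\]
\end{defn}

\begin{defn}[Optimal $\mathcal{H}_\infty$ Gain]
The gain of a framer is the supremum of $\|\varepsilon\|_{\ell_2}/\|\Delta\|_{\ell_2}$ over all data with $\varepsilon_0=0$ and $0<\|\Delta\|_{\ell_2}<\infty$. The optimal gain $\gamma^*(\J)$ is the supremum over $\G\in\mathfrak{G}(\J)$ of the infimum of the gains of the framers for $\G$.
\end{defn}

No structure is imposed on the observer, and it may depend on the plant. Using Euclidean norms, as in \cite{source}, changes the gains by a factor of at most $\sqrt{n+l}$.

\begin{problem}\label{prob}
Given rational Jacobian bounds $\J$, decide whether every plant in $\mathfrak{G}(\J)$ has an interval observer.
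\end{problem}

\section{Existence of Interval Observers}
\subsection{Detectability of Jacobian Bounds}
We first remove the observer from Problem~\ref{prob}. This step adapts the known link between incremental detectability and state estimation \cite{sw,allan}. By the mean value theorem, the difference $e$ of two trajectories that are consistent with the same data satisfies, with $\delta_t=\|\Delta_t\|$,
\begin{equation}\label{eq:slack}
\begin{aligned}
|e_t^+-Ae_t|&\le F|e_t|+\delta_t\one,\\
|Ce_t|&\le H|e_t|+\delta_t\one .
\end{aligned}
\end{equation}
In CT, these hold almost everywhere. With $\Lambda\triangleq\exp\||A|+F\|$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:growth}
\textstyle\|e_t\|\le\Lambda^{t-s}\big(\|e_s\|+\int_s^t\delta\big),\qquad s\le t .
\end{equation}

\begin{defn}[Silent Trajectories and Detectability]
A trajectory $e$ is silent on a time interval if it satisfies \eqref{eq:slack} there with $\delta=0$. The bounds $\J$ are detectable if every trajectory that is silent on $\T$ tends to zero.
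\end{defn}

Silence is preserved by time shifts and by multiplication with any real number. For a silent CT trajectory, the second inequality in \eqref{eq:slack} holds at every time, by continuity.

\begin{lem}[Window Estimate]\label{lem:window}
If $\J$ is detectable, there are an integer $N$ and a constant $K$ such that every solution of \eqref{eq:slack} on $[0,N)$, with any $\delta\ge0$, satisfies
\[
\textstyle\|e_N\|\le\frac12\|e_0\|+K\int_0^N\delta .
\]
\end{lem}
\begin{proof}
We use the following compactness property. If $e^k$ solve \eqref{eq:slack} on a bounded interval, with bounded $e_0^k$ and $\int\delta^k\to0$, then a subsequence converges uniformly to a silent trajectory. In DT this follows from \eqref{eq:growth}. In CT, the $e^k$ are uniformly bounded by \eqref{eq:growth}, and are equi-Lipschitz up to a term of size $\int\delta^k$. The Arzel\`a--Ascoli theorem gives a Lipschitz limit, and the integrated forms of \eqref{eq:slack} over all subintervals pass to this limit.

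There is an integer $N_0$ such that every trajectory silent on $[0,N_0)$ has $\|e_t\|\le\frac12\|e_0\|$ for some $t\in(0,N_0]$. Otherwise, normalizing $\|e_0\|=1$ and taking a diagonal limit gives a trajectory silent on $\T$ with $\|e_t\|\ge\frac12$ for all $t$.

Let $e$ be silent on $[0,N)$. Apply this halving repeatedly, as long as at least $N_0$ time units remain. If the process never stops, then $e_N=0$ by \eqref{eq:growth}. Otherwise it stops after more than $N/N_0-1$ halvings. In both cases $\|e_N\|\le\Lambda^{N_0}2^{1-N/N_0}\|e_0\|$. Fix $N$ so that this factor is at most $\frac14$.

If no $K$ works for this $N$, there are solutions with $1=\|e_N^k\|>\frac12\|e_0^k\|+k\int_0^N\delta^k$ for all $k$. A limit of these is silent and has $\|e_N\|=1$ and $\|e_0\|\le2$, a contradiction.
\end{proof}

\begin{thm}[Existence Criterion]\label{thm:char}
In both CT and DT, the following are equivalent:
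\begin{enumerate}[(i)]
\item $\J$ is detectable;
\item every plant in $\mathfrak{G}(\J)$ has an interval observer;
\item the bilinear plant $\G_\J$ has an interval observer;
\item $\gamma^*(\J)<\infty$.
\end{enumerate}
In this case, the observers in (ii) can be chosen to have finite gain and to store only one interval and the data from a time window of bounded length.
\end{thm}
\begin{proof}
Assume (i) and take $N,K$ from Lemma~\ref{lem:window}. For $t\in(kN,(k+1)N]$, let $[\underline x_t,\overline x_t]$ be the interval hull of all states that are reachable from $[\underline x_{kN},\overline x_{kN}]$ consistently with the data on $[kN,t)$. This is a framer. With $D_k\triangleq\int_{kN}^{(k+1)N}\|\Delta_t\|$, Lemma~\ref{lem:window} and \eqref{eq:growth} give
\begin{align*}
\|\varepsilon_{(k+1)N}\|&\le\tfrac12\|\varepsilon_{kN}\|+KD_k,\\
\|\varepsilon_t\|&\le\Lambda^N(\|\varepsilon_{kN}\|+D_k).
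\end{align*}
Since $D_k\le N\|\Delta\|_{\ell_\infty}$ and $\sum_kD_k^2\le N\|\Delta\|_{\ell_2}^2$, the framer is ISS, and its gain is bounded in terms of $\J$ alone. This proves (ii), (iv) and the last claim. Clearly, (ii) implies (iii).

Next, let $e$ be silent on $[0,T)$, with $T\le\infty$ and $e_0\ne0$. By Proposition~\ref{prop:op}, there is an input for which both $e$ and $0$ are noise-free trajectories of $\G_\J$ with zero output. If the initial interval contains $0$ and $e_0$, every framer has $\|\varepsilon_t\|\ge\|e_t\|$ for $t<T$. Hence (iii) implies (i).

Now start $\G_\J$ from the known state $0$, with $u_t=0$ on $[0,1)$. On this interval, let the noise bounds be the smallest intervals containing $0$ and $w_t=e_0-tAe_0$, $v_t=-tCe_0$. Afterwards, use zero noise and the above input, delayed by one time unit. Both $x\equiv0$ and the trajectory that equals $te_0$ for $t\le1$ and $e_{t-1}$ afterwards have zero output on $[0,T+1)$. Therefore,
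\begin{equation}\label{eq:gainlow}
\gamma^*(\J)\ge\frac{\big(\int_0^T\|e_t\|^2\big)^{1/2}}{(1+\|A\|+\|C\|)\,\|e_0\|}.
\end{equation}
Under (iv), every trajectory silent on $\T$ thus has finite $\ell_2$ norm, and so tends to zero by \eqref{eq:growth}.
\end{proof}

\subsection{Undecidability}
Our strategy is to reduce Proposition~\ref{prop:hooper} to a question about polyhedral relations of fixed size, and then to encode these relations by Jacobian bounds.

\begin{defn}[Polyhedral Relation]
A polyhedral relation of size $(d,p,q)$ is a set $\Rel=\bigcup_{k=1}^q\mathcal{P}_k\subset[0,1]^d\times[0,1]^d$, where each $\mathcal{P}_k$ is defined by $p$ rational affine inequalities $\ell_{k,i}\ge0$. A run is a finite or infinite sequence $z_0,z_1,\dots$ with $(z_j,z_{j+1})\in\Rel$ at each step.
\end{defn}

The encoding of tapes by real numbers in the next proof is standard, cf.\ \cite{bbkpt}. To keep the size fixed, the instruction table is stored in the coefficients and is rebuilt before every step of the machine.

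\begin{lem}[Relations of Fixed Size]\label{lem:rel}
There is a constant $p$ such that it is undecidable whether a polyhedral relation of size $(21,p,10)$ has an infinite run.
\end{lem}
\begin{proof}
Take a Turing machine with at least one instruction, whose states and symbols lie in $\{1,\dots,D-1\}$, $D\ge3$. List as $\tau^1,\dots,\tau^m$ all tuples $(\kappa,\kappa',a,b,b',\iota)$ such that $a$ is a symbol and the machine, in state $\kappa$ and reading $b$, enters $\kappa'$, writes $b'$ and moves right ($\iota=1$) or left ($\iota=2$). Put $T\triangleq\sum_jD^{m-j}\tau^j\in\mathbb{N}^6$ and $\pi_a(\xi)\triangleq(2a+\xi)/(2D)$.

The variables are $\alpha\in[0,T]\subset\R^6$, $r,s\in[1,D-1]^6$, $\kappa\in[1,D-1]$ and $\xi,\eta\in[0,1]$. Primes denote next values, and variables that are not mentioned are unchanged. The allowed moves are:
\begin{enumerate}[(a)]
\item One coordinate of $r$ increases by $1$.
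\item $\alpha'=D\alpha+r$, $r'=\one$, and either $s'=s$ or $s'=r$.
\item $\alpha=T$, $\alpha'=0$, $r'=\one$, $s'=\tau^1$, $\kappa=s_1$ and $\kappa'=s_2$. Moreover, with $(a,b,b',\iota)\triangleq(s_3,\dots,s_6)$, the numbers $\xi_0\triangleq2D\xi-2a$ and $\eta_0\triangleq2D\eta-2b$ lie in $[0,1]$, and
\begin{align*}
\text{either }\ \iota&=1,\quad(\xi',\eta')=(\pi_{b'}(\xi),\eta_0),\\
\text{or }\ \iota&=2,\quad(\xi',\eta')=(\xi_0,\pi_a(\pi_{b'}(\eta_0))).
\end{align*}
\end{enumerate}
Since $\pi_a(\xi)$ is affine in $(a,\xi)$, these moves form $6+2+2$ polytopes, each with a number of inequalities that does not depend on the machine. Rescale all variables to $[0,1]$.

Suppose the machine runs forever from some configuration. Encode a word $a_1a_2\cdots$ by $\sum_k2a_k(2D)^{-k}$. Let $\xi$ encode the tape to the left of the head, read leftwards, and let $\eta$ encode the rest. From $\alpha=0$ and $r=\one$, moves (a) and (b) can append $\tau^1,\dots,\tau^m$ to $\alpha$ and copy the applicable tuple into $s$. Move (c) then performs one step of the machine. Repeating this gives an infinite run.

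Conversely, take any infinite run. Moves (a) and (b) increase the bounded quantity $\one^\top(\alpha+r)$ by at least $1$, so (c) occurs infinitely often. After its first occurrence, $r$ is always a vector of nonzero digits in base $D$. By uniqueness of base-$D$ expansions, $\alpha=T$ forces the appended vectors to be $\tau^1,\dots,\tau^m$. Hence $s$ is one of the $\tau^j$ at every later move (c).

The intervals $\pi_a([0,1])$ are disjoint for distinct symbols $a$. Define a word $W(\xi)$ recursively by $W(\pi_a(\xi_0))=aW(\xi_0)$ for symbols $a$ and $\xi_0\in[0,1]$, and by $W(\xi)=111\cdots$ if $\xi$ lies in none of these intervals. Every later move (c) changes the configuration $(\kappa,W(\xi),W(\eta))$ by one step of the machine. So the machine runs forever, and Proposition~\ref{prop:hooper} applies.
\end{proof}

\begin{defn}[Encoding]\label{def:enc}
The bounds $\J$ encode $\Rel$ with constant $K_0$ if the following hold.
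\begin{enumerate}[(E1)]
\item If $\Rel$ has no infinite run, then $\J$ is detectable.
\item If $\Rel$ has a run of $N>3$ steps, then some trajectory is silent on $[0,N-3)$ and has $1\le\|e_t\|\le K_0$ there.
\item If $\Rel$ has an infinite run, then some smooth plant in $\mathfrak{G}(\J)$ without inputs has two noise-free trajectories with equal outputs whose distance is always at least $1$.
\end{enumerate}
\end{defn}

We specify bounds by listing their rows with interval coefficients. For example, $a^+\in[0,1]\mu$ means that the rows of $A$ and $F$ for the coordinate $a$ both have the single nonzero entry $\frac12$, in the column of $\mu$. Sensor rows are written as $0\in\cdots$. By Proposition~\ref{prop:op}, a trajectory is silent exactly when it satisfies the listed inclusions.

In DT, a single sensor can check all the inequalities of $\Rel$, one at a time.

\begin{lem}[DT Encoding]\label{lem:dt}
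From $\Rel$ one can compute rational DT bounds that encode it, such that $l=1$ and $F$ has exactly one nonzero entry. The dimension $n$ and the constant $K_0$ depend only on the size of $\Rel$.
\end{lem}
\begin{proof}
\emph{Blocks and tests.} Let $m\triangleq\max(p,q+d+1)$ and $M\triangleq2m$. By repeating and scaling inequalities, we may assume that $\mathcal{P}_k$ is defined by $\ell_{k,i}\ge0$ for $0\le i<M$, with $|\ell_{k,i}|\le1$ on the unit cube. A \emph{block} is a word of length $M$. It consists of a \emph{marker} (one $0$ followed by $m$ ones), a \emph{selector} of length $q$, a \emph{data} vector of length $d$, and padding.

Consider the $M$ possible alignments of a periodic sequence of markers. For any two of them, the zero of one falls on a one of the other, because $M=2m$. Thus they conflict within any $M$ consecutive positions.

A \emph{window} is a vector $a\in[0,1]^{3M}$ with positions $0,\dots,3M-1$. The \emph{test} $\nu=(k,i)$, for $1\le k\le q$ and $0\le i<M$, prescribes all marker symbols in the window for blocks starting at the positions congruent to $i$ modulo $M$. It also prescribes that the selector of the block starting at $i$ is the $k$-th unit vector. Let $\dist_\nu(a)$ be the sum of $a_j$ over the prescribed zeros and of $1-a_j$ over the prescribed ones. With $z,z'$ the data of the blocks starting at $i$ and $i+M$, define the affine function
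\[
g_\nu(a)\triangleq1+\ell_{k,i}(z,z')-4\dist_\nu(a).
\]
If $g_\nu(a)>0$, then $\dist_\nu(a)<\frac12$. Distinct tests conflict at some position, so $\dist_\nu+\dist_{\nu'}\ge1$. Hence at most one $g_\nu(a)$ is positive, and
\begin{equation}\label{eq:pass}
\textstyle\sum_\nu(g_\nu(a))_+\ge1
\end{equation}
holds exactly when $\ell_{k,i}(z,z')\ge4\dist_\nu(a)$ for some $\nu=(k,i)$. We then say that $a$ \emph{passes} this test. In that case $\ell_{k,i}(z,z')\ge0$, and all prescribed symbols are correct to within $\frac14$.

Given a run, write one block with data $z_j$ for each $j$, with a selector $k$ such that $(z_j,z_{j+1})\in\mathcal{P}_k$ (any selector for a final block). Every window of the resulting sequence passes a test.

Conversely, suppose that every window of an infinite sequence in $[0,1]$ passes a test. Consecutive windows share more than $M$ positions, so they agree on where blocks start. If a block starts at time $t\ge M$, then for each $0\le i<M$ the window starting at $t-i$ passes a test $(k,i)$. The selector of this block determines $k$, independently of $i$. So the data of this block and the next form a pair in $\mathcal{P}_k$, and $\Rel$ has an infinite run.

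\emph{The bounds.} The state is $(\mu,a,s)\in\R\times\R^{3M}\times\R^{qM}$, and
\begin{equation}\label{eq:dt}
\begin{gathered}
\mu^+=\mu,\qquad a_j^+=a_{j+1}\quad(j<3M-1),\\
a_{3M-1}^+\in[0,1]\mu,\qquad s_\nu^+=g_\nu(\mu,a),\\
\textstyle0\in\sum_\nu[0,1]s_\nu-\mu .
\end{gathered}
\end{equation}
A silent trajectory with $\mu=0$ vanishes after $3M+1$ steps. One with $\mu\ne0$ can be scaled so that $\mu=1$. After $3M$ steps, the register $a$ then holds successive windows of a sequence in $[0,1]$. The sensor row says that $\sum_\nu(s_\nu)_+\ge1$, which is \eqref{eq:pass} with a delay of one step. So an infinite run exists, and (E1) follows.

In the other direction, a run gives a silent trajectory $e_t=(1,a_t,s_t)$, where $a_t$ is the window starting at $t+1$ and $s_t$ collects the values of the $g_\nu$ on the window starting at $t$. This proves (E2) with $K_0=2+12M$.

\emph{A smooth plant.} Let $e$ be obtained in this way from an infinite run. Let $\alpha_t$ be the last entry of $a_{t+1}$, and choose $\theta_{t,\nu}\in[0,1]$ with $\sum_\nu\theta_{t,\nu}s_{t,\nu}=1$. Consider the plant with the remaining linear equations of \eqref{eq:dt} and
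\[
\textstyle\mu^+=\mu+K,\quad a_{3M-1}^+=\varphi(\mu),\quad y=\sum_\nu\psi_\nu(s_\nu)-\mu,
\]
where $K\ge4$. It belongs to $\mathfrak{G}(\J)$ if $\varphi$ and $\psi_\nu$ are smooth with slopes in $[0,1]$. Choose such a $\varphi$ with $\varphi(0)=0$, with slope $\alpha_t$ on $[Kt,Kt+1]$, and with slope $0$ at distance at least $1$ from these intervals.

Let $\hat x_t=(Kt,\hat a_t,\hat s_t)$ be the trajectory from $(0,0,K\one)$. The entries of $\hat a_t$ change by at most $3$ per step, for every $K$. The coefficient of $\mu$ in each $g_\nu$ is at most $-2$. So, for large $K$, each $\hat s_{t,\nu}$ decreases by at least $K$ per step. For each $\nu$, the intervals with endpoints $\hat s_{t,\nu}$ and $\hat s_{t,\nu}+s_{t,\nu}$ are then at mutual distance at least $1$, and we can give $\psi_\nu$ the slope $\theta_{t,\nu}$ on the $t$-th of them. Now $\hat x+e$ is a trajectory with the same output as $\hat x$, which proves (E3).
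\end{proof}

In CT, we let an oscillator alternate between two registers, in the manner of Branicky's two-phase clocks \cite{branicky}. Here the phases are enforced by the sensors.

\begin{lem}[CT Encoding]\label{lem:ct}
From $\Rel$ one can compute rational CT bounds that encode it. The dimensions $n,l$ depend only on the size of $\Rel$, and $K_0$ is an absolute constant.
\end{lem}
\begin{proof}
\emph{The bounds.} Let $\zeta=(c_1,c_2,z^0,z^1,\nu^0,\nu^1)\in\R^{2+4d}$. Let $\mathcal{Q}_1,\dots,\mathcal{Q}_{2q+2}$ be the following polyhedra, where $1\le k\le q$:
\begin{gather*}
\{c_2\ge\tfrac12,\ \nu^0=0\},\qquad\{c_2\le-\tfrac12,\ \nu^1=0\},\\
\{c_1\le-\tfrac12,\ \nu^0=\nu^1=0,\ (z^0,z^1)\in\mathcal{P}_k\},\\
\{c_1\ge\tfrac12,\ \nu^0=\nu^1=0,\ (z^1,z^0)\in\mathcal{P}_k\}.
\end{gather*}
Describe them by inequalities $\ell(\zeta)\ge0$, scaled so that $|\ell|\le1$ for $\|\zeta\|\le K_0$, where the integer $K_0$ is fixed below. The state is $(\mu,\zeta,b)$ with $b\in\R^{2q+2}$. Its rows are
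\[
\dot\mu=0,\quad\dot c_1=-c_2,\quad\dot c_2=c_1,\quad\dot z^0=\nu^0,\quad\dot z^1=\nu^1,
\]
and $\dot\xi\in[-K_0,K_0]\mu$ for each coordinate $\xi$ of $(\nu^0,\nu^1,b)$. The sensor rows are
\begin{align}
0&\in\xi-[-K_0,K_0]\mu,\label{eq:s1}\\
0&\in\textstyle\sum_j[0,1]b_j-\mu,\label{eq:s2}\\
0&\in\ell(\mu,\zeta)-[0,1]b_j-[0,2]\mu,\label{eq:s3}
\end{align}
with one row \eqref{eq:s1} for each coordinate $\xi$ of $(\zeta,b)$, and one row \eqref{eq:s3} for each $j$ and each inequality $\ell\ge0$ of $\mathcal{Q}_j$.

\emph{From trajectories to runs.} A silent trajectory with $\mu=0$ is zero by \eqref{eq:s1}. Otherwise, scale it so that $\mu=1$. At each time, \eqref{eq:s2} gives some $b_j>0$, and then \eqref{eq:s3} gives $\zeta\in\mathcal{Q}_j$. In particular, $(c_1,c_2)$ moves on a circle of positive radius. While $c_2>0$, the register $z^0$ is constant, and at the end of that half-turn $(z^0,z^1)\in\Rel$. While $c_2<0$, the register $z^1$ is constant, and at the end of that half-turn $(z^1,z^0)\in\Rel$. These pairs chain into an infinite run, which proves (E1).

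\emph{From runs to trajectories.} Given a run, take $\mu=1$ and $(c_1,c_2)=(\cos t,\sin t)$ for $t\ge\pi$. At time $i\pi$, the registers hold $z_{i-1}$ and $z_i$, with $z_i$ in register $i\bmod2$. During $[i\pi+\frac\pi3,i\pi+\frac{2\pi}3]$, change $z_{i-1}$ into $z_{i+1}$ along a fixed smooth profile. On each of the intervals
\[
[i\pi-\tfrac\pi3,i\pi+\tfrac\pi3],\qquad[i\pi+\tfrac\pi6,i\pi+\tfrac{5\pi}6],
\]
the vector $\zeta$ stays in one polyhedron $\mathcal{Q}_j$, and we assign the interval to this $j$. Consecutive intervals overlap in length $\pi/6$. Using nested cutoffs, choose smooth functions $\theta_j,\chi_j\in[0,1]$ and $b_j\in[-1,1]$ such that
\begin{itemize}
\item $\sum_j\theta_j=1$, and $b_j=1$ wherever $\theta_j>0$;
\item $\chi_j=1$ outside the intervals assigned to $j$, and $b_j=-1$ wherever $\chi_j>0$.
\end{itemize}
All of these can be built from translates of finitely many fixed profiles. Hence $\zeta,b,\theta_j,\chi_j$ and their first two derivatives are bounded by an absolute integer constant, which we take as $K_0$. The state rows and \eqref{eq:s1} then hold, and \eqref{eq:s2} holds because $\sum_j\theta_jb_j=1$. For \eqref{eq:s3}, note that $\ell=\chi_jb_j+(\ell+\chi_j)$ and $0\le\ell+\chi_j\le2$. After a time shift, this proves (E2).

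\emph{A smooth plant.} For an infinite run, we have obtained a bounded $e$ with $\dot e_t=(A+F\circ U_t)e_t$ and $(C+H\circ V_t)e_t=0$, where $U_t,V_t$ have entries in $[-1,1]$ and are smooth with bounded first derivatives. By discarding one time unit and multiplying by a cutoff, we may assume that $U_t,V_t$ have these regularity properties for all real $t$.

Finally, extend the bounds by a state $\tau$ with $\dot\tau=0$ and a sensor $0=\tau$, and add the term $[-1,1]\tau$ to all other rows. Silent trajectories have $\tau=0$, so (E1) and (E2) are unaffected. Let $\sigma$ be a smooth bounded function with slope in $[0,1]$ that is the identity on $[-K_0,K_0]$, acting entrywise. Consider the plant
\begin{align*}
\dot x&=Ax+(F\circ U_{\tau/K})\sigma(x),\qquad\dot\tau=K,\\
y&=\big(Cx+(H\circ V_{\tau/K})\sigma(x),\ \tau\big).
\end{align*}
The terms containing $\sigma$ have derivatives of order $1/K$ with respect to $\tau$. So the plant obeys the extended bounds for large $K$. Its trajectories $(0,Kt)$ and $(e_t,Kt)$ have equal outputs, which proves (E3).
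\end{proof}

Combining these lemmas gives the main result.

\begin{thm}[Undecidability of Observer Existence]\label{thm:main}
Problem~\ref{prob} is undecidable, both in CT and in DT. More precisely, in each case there is a computable family of rational bounds $\J$, with fixed $n$ and $l$, each member of which satisfies exactly one of the following:
\begin{enumerate}[(a)]
\item every plant in $\mathfrak{G}(\J)$ has an interval observer with finite $\mathcal{H}_\infty$ gain;
\item some smooth plant in $\mathfrak{G}(\J)$ without inputs has no interval observer.
\end{enumerate}
No algorithm decides which of the two holds. Moreover, either of the following restrictions may be imposed:
\begin{enumerate}[(i)]
\item in DT, $l=1$ and $F$ has exactly one nonzero entry;
\item in CT or DT, $H=0$, and in DT additionally $l=1$ and $F$ has exactly two nonzero rows.
\end{enumerate}
\end{thm}
\begin{proof}
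Apply Lemma~\ref{lem:dt} or Lemma~\ref{lem:ct} to the relations of Lemma~\ref{lem:rel}. If $\Rel$ has no infinite run, then (a) holds by (E1) and Theorem~\ref{thm:char}. Otherwise, take the plant in (E3), zero noise, and an initial interval containing both initial states. Every framer has $\|\varepsilon_t\|\ge1$ for all $t$, so (b) holds. This proves the first part and (i).

For (ii), turn the outputs into additional states $\tilde x^+=h(x,u)$ and measure $\tilde x$ only. The silent trajectories of the new bounds are exactly the pairs $(e,0)$ with $e$ silent for the old ones. The two trajectories in (E3), started with the same $\tilde x_0$, still have equal outputs.
\end{proof}

By Theorem~\ref{thm:char}, the existence of an interval observer is also undecidable for the single, explicitly given plant $\G_\J$. In other words, detectability of linear parameter-varying systems, with affine dependence on parameters that vary freely in a box, is undecidable. The two indistinguishable trajectories are bounded for $\G_\J$, whereas those of the input-free plants in (b) contain a drifting clock.

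\begin{cor}[Limits of Synthesis Conditions]\label{cor}
The following hold in CT and in DT, in a fixed dimension.
\begin{enumerate}[(i)]
\item Suppose that an algorithm maps each rational $\J$ to a finite system of rational polynomial equations and inequalities in real unknowns, whose feasibility implies that every plant in $\mathfrak{G}(\J)$ has an interval observer. Then this system is infeasible for infinitely many $\J$ for which all these observers exist.
\item No computable function of the bit length of $\J$ bounds $\gamma^*(\J)$ for all rational $\J$ with $\gamma^*(\J)<\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) Feasibility is decidable by Proposition~\ref{prop:tarski}. Finitely many exceptions could be stored in a table, and Problem~\ref{prob} would be decidable.

(ii) Let $\J$ encode $\Rel$. If $\Rel$ has a run of $N>3$ steps, then (E2) and \eqref{eq:gainlow} give
\[
\sqrt{N-3}\le K_0(1+\|A\|+\|C\|)\,\gamma^*(\J).
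\]
If $\Rel$ has no infinite run, then $\gamma^*(\J)<\infty$. A computable bound on the finite gains would thus give a computable $N$ such that $\Rel$ has an infinite run exactly when it has a run of $N$ steps. The latter is decidable by Proposition~\ref{prop:tarski}, contradicting Lemma~\ref{lem:rel}.
\end{proof}

Part (i) covers LMIs, bilinear matrix inequalities in gains and coordinate transformations, programs with binary variables, and liftings or sums of squares of any computable order. It does not exclude an infinite hierarchy that eventually succeeds whenever observers exist, but the level needed in such a hierarchy has no computable bound.

\subsection{An Exact Test under a Rank Condition}
The encodings above need a nonlinearity that remains free when the linear outputs are fixed. We now show that the problem is decidable in the absence of this freedom. Let $B$ consist of the columns of the identity matrix indexed by the nonzero rows of $F$, and let $C_0$ consist of the rows of $C$ indexed by the zero rows of $H$.

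\begin{defn}[Deficiency]
The deficiency $\df(\J)$ is the number of columns of $B$ minus the rank of $C_0(sI-A)^{-1}B$ over the field of rational functions of $s$.
\end{defn}

In particular, $\df(\J)=0$ for linear dynamics with arbitrary nonlinear sensors. As in geometric control theory \cite{tsh}, the recursion
\[
\mathcal{V}_0\triangleq\ker C_0,\qquad\mathcal{V}_{k+1}\triangleq\mathcal{V}_0\cap A^{-1}(\mathcal{V}_k+\operatorname{im}B)
\]
reaches within $n$ steps a subspace $\mathcal{V}$ with $A\mathcal{V}\subset\mathcal{V}+\operatorname{im}B$.

\begin{lem}[Linear Silent Dynamics]\label{lem:zero}
If $\df(\J)=0$, there is a unique linear map $M:\mathcal{V}\to\mathcal{V}$ with $(M-A)\mathcal{V}\subset\operatorname{im}B$. The trajectories silent on $\T$ are exactly the solutions of $e^+=Me$ that stay in the closed cone
\[
\mathcal{C}\triangleq\{e\in\mathcal{V}:\ |Me-Ae|\le F|e|,\ |Ce|\le H|e|\}.
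\]
\end{lem}
\begin{proof}
Suppose that $0\ne Bp_0\in\mathcal{V}$. We can choose $p_1,p_2,\dots$ so that the sequence $e_0=0$, $e_{k+1}=Ae_k+Bp_k$ stays in $\mathcal{V}$. The nonzero formal series $\sum_kp_ks^{-k}$ is then annihilated by $C_0(sI-A)^{-1}B$, contradicting $\df(\J)=0$. So $\mathcal{V}\cap\operatorname{im}B=\{0\}$, and $M$ exists and is unique.

A silent trajectory satisfies $e\in\mathcal{V}_0$ and $e^+-Ae\in\operatorname{im}B$. If it stays in $\mathcal{V}_k$, then so does $e^+$, and hence $e$ stays in $\mathcal{V}_{k+1}$ (in CT, almost everywhere and then everywhere by continuity). Thus $e,e^+\in\mathcal{V}$, which forces $e^+=Me$ and $e\in\mathcal{C}$. The converse is immediate.
\end{proof}

Let $\mathcal{E}_r$ be the set of real vectors in the span of the eigenvectors of $M$ whose eigenvalues have modulus $r$ (DT) or real part $r$ (CT). The next proof follows the torus argument used for the termination of linear loops \cite{now}.

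\begin{thm}[Exact Existence Test]\label{thm:test}
Suppose that $\df(\J)=0$. Then some plant in $\mathfrak{G}(\J)$ has no interval observer if and only if, for some $r\ge1$ (DT) or $r\ge0$ (CT), a solution of $e^+=Me$ with $0\ne e_0\in\mathcal{E}_r$ stays in $\mathcal{C}$. For rational $\J$, this condition is decidable. In contrast, Problem~\ref{prob} is undecidable for DT bounds with $\df(\J)=1$.
\end{thm}
\begin{proof}
We give the DT argument. In CT, replace $r^t$ by $\exp(rt)$ and $\omega_j^t$ by $\exp(\mathrm{i}\theta_jt)$, where $r+\mathrm{i}\theta_j$ are the eigenvalues.

A solution as in the statement is silent and does not tend to zero, so Theorem~\ref{thm:char} applies. Conversely, let $e$ be silent and not tend to zero. By Lemma~\ref{lem:zero} and the Jordan form of $M$,
\[
\textstyle e_t=t^kr^t\big(\sum_j\omega_j^tv_j+o(1)\big),
\]
where $r\ge1$, the $\omega_j$ are distinct and of modulus one, and the sum is nonempty, with $v_j$ an eigenvector for $r\omega_j$. By the pigeonhole principle, there are times $t_i\to\infty$ with $\omega_j^{t_i}\to1$ for all $j$. Normalize $e_{t_i+t}$ and let $i\to\infty$. Since $\mathcal{C}$ is a closed cone, $\sum_j\omega_j^tv_j\in\mathcal{C}$ for all $t$. So the solution from $\sum_jv_j\in\mathcal{E}_r\setminus\{0\}$ stays in $\mathcal{C}$.

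For rational $\J$, the objects $\mathcal{V}$, $M$ and $\mathcal{C}$ are computable, and only finitely many algebraic values of $r$ need to be checked. The solution from $\sum_jv_j\in\mathcal{E}_r$ stays in $\mathcal{C}$ exactly when $\sum_jz_jv_j\in\mathcal{C}$ for all $z$ in the closure described in Proposition~\ref{prop:torus}. The condition is therefore a computable first-order sentence, and Proposition~\ref{prop:tarski} decides it. Finally, the bounds \eqref{eq:dt} have deficiency one.
\end{proof}

\subsection{Approximate Existence and $\mathcal{H}_\infty$-Optimality}
The encodings in Theorem~\ref{thm:main} rely on exact arithmetic, so one may hope that a small tolerance removes the difficulty. For $\eta>0$, let $\J_\eta=(A,F_\eta,C,H_\eta)$ be obtained by adding $\eta$ to every entry of $F$ and $H$. If $\J_\eta$ is detectable, then so is $\J$. The upper bound below uses a finite graph abstraction, as in \cite{asarin,osipenko}.

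\begin{thm}[Complexity of the Approximate Problems]\label{thm:approx}
Consider rational DT bounds $\J$.
\begin{enumerate}[(i)]
\item Given $\J$ and a rational $\eta>0$, it is PSPACE-complete to distinguish the case that $\J_\eta$ is detectable from the case that $\J$ is not. Hardness holds with $\eta=1/(20n)$.
\item For each fixed $c\in\mathbb{N}$, it is PSPACE-hard to approximate $\gamma^*(\J)$ within a factor $2^{n^c}$, even if $|A|+F$ is Schur stable.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Membership in PSPACE.} Let $\Theta$ be the largest of $1$, $\||A|+F\|$ and $\||C|+H\|$, and let $b$ be the least integer with $5\Theta2^{-b}\le\min(\eta,1)$. Form a graph whose vertices are the points $p\in2^{-b}\mathbb{Z}^n$ with $1\le\|p\|\le2$ and $|Cp|\le H_\eta|p|$. Draw an edge from $p$ to $p'$ with integer weight $j\in[-b,b]$ whenever $|2^jp'-Ap|\le F_\eta|p|$. Repeating a cycle of nonnegative weight gives a silent trajectory of $\J_\eta$ that does not tend to zero.

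Conversely, let $e$ be silent for $\J$ and not tend to zero. It never vanishes, so we can write $e_t=2^{k_t}p_t$ with integers $k_t$ and $1\le\|p_t\|<2$. Then $2^{k_{t+1}-k_t}\le2\Theta$. Round $p_t$ to the nearest grid point, and replace $k_{t+1}-k_t$ by its maximum with $-b$. This causes an error of at most $(3\Theta+2)2^{-b}\le\eta$ in each inequality, so we obtain an infinite walk in the graph. Its accumulated weight does not tend to $-\infty$. Hence some simple cycle has nonnegative weight. Such a cycle can be guessed edge by edge in polynomial space, and Savitch's theorem \cite{savitch} gives a deterministic polynomial-space algorithm.

\emph{A robust encoding.} Take $\Phi$ as in Proposition~\ref{prop:orlin} and $\lambda\in[\frac12,1]$. The state is $(\mu,z,z')\in\R^{1+2d}$, with rows
\[
\mu^+=\lambda\mu,\qquad z^+=\lambda z',\qquad(z_i')^+\in[-1,1]\mu .
\]
For each coordinate $\xi$ of $(z,z')$, use the sensors $0\in\xi-[-1,1]\mu$ and $0\in\mu-[-1,1]\xi$. For each clause, let $S$ be the sum of its three literals, with negation represented by a minus sign, and use the sensor $0\in S-[-1,3]\mu$. An infinite satisfying sequence gives the silent trajectory
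\begin{equation}\label{eq:sat}
e_t=\lambda^t(1,z_t,z_{t+1}).
\end{equation}

Suppose instead that no such sequence exists. We claim that, for every solution of \eqref{eq:slack},
\begin{equation}\label{eq:claim}
|\mu_t|\le10\delta_t\ \text{ at one of any $2^d$ consecutive times.}
\end{equation}
Otherwise, $\mu$ keeps its sign at these times, and we may assume that it is positive. Every coordinate of $(z,z')$ has modulus at least $0.9\mu$, so $z_{t+1}$ has the same signs as $z_t'$. If these signs violated a clause, then $S\le-2.7\mu$, whereas the sensor gives $S\ge-1.1\mu$. The signs thus form a satisfying sequence with $2^d$ steps. It repeats an assignment and so yields an infinite satisfying sequence, a contradiction.

\emph{Hardness in (i).} Take $\lambda=1$ and $\eta=1/(20n)$. In the satisfiable case, $\J$ is not detectable, by \eqref{eq:sat}. A silent trajectory of $\J_\eta$ solves \eqref{eq:slack} for $\J$ with $\delta_t=\|e_t\|/20$, and the sensors give $\|e_t\|\le|\mu_t|+\delta_t$. In the unsatisfiable case, \eqref{eq:claim} therefore gives $e_t=0$ at some time, and hence at all later times. So $\J_\eta$ is detectable.

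\emph{Hardness in (ii).} Take $\lambda=1-2^{-k}$. The matrix $|A|+F$ has spectral radius $\lambda$. In the satisfiable case, \eqref{eq:gainlow} and \eqref{eq:sat} give $\gamma^*(\J)\ge2^{(k-1)/2}/6$. In the unsatisfiable case, \eqref{eq:claim} and $|\mu_{t+1}|\le|\mu_t|+\delta_t$ show that every solution of \eqref{eq:slack} with $e_0=0$ has
\[
\textstyle\|e_t\|\le|\mu_t|+\delta_t\le12\sum_{t-2^d<s\le t}\delta_s,
\]
where $\delta_s=0$ for $s<0$. The interval hull of all states consistent with the data is thus a framer with gain at most $12\cdot2^d$. For $k=4n^c+2d+20$, the two bounds on $\gamma^*(\J)$ differ by a factor greater than $2^{2n^c}$.
\end{proof}

\section{Illustrative Examples}
We apply the test of Theorem~\ref{thm:test} to a CT and a DT class, for which it can be evaluated by hand. Noise terms are omitted.

\subsection{CT System Example}
Consider a constant bias and an oscillator, observed through sensors with nonlinear cross-talk:
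\begin{gather*}
\dot x_1=0,\qquad\dot x_2=-x_3,\qquad\dot x_3=x_2,\\
y_1=x_1+\psi_1(x_2,x_3,u),\qquad y_2=x_2+\psi_2(x_1,u).
\end{gather*}
The partial derivatives of $\psi_1,\psi_2$ with respect to the states lie in $[-\theta,\theta]$, with $\theta>0$. Every linear time-invariant plant in this class is observable, for every $\theta$, because $y_1$ detects the eigenvector of the bias and $y_2$ detects those of the oscillator.

Here $F=0$, $M=A$ and $\mathcal{E}_0=\R^3$. A solution with bias $e_1$ and amplitude $\varrho$ stays in $\mathcal{C}$ exactly when $|e_1|\le\theta\varrho$ and $\varrho\le\theta|e_1|$. Hence all plants in the class have interval observers if and only if $\theta<1$. The obstruction at $\theta\ge1$ mixes two frequencies, so it cannot be found by testing one eigenvalue at a time.

\subsection{DT System Example}
The H\'enon-type example of \cite{source} has the form
\[
x_1^+=x_2+\varphi(x_1),\qquad x_2^+=0.3x_1,\qquad y=x_1 .
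\]
Suppose that $|\varphi'|\le\theta$. In these coordinates, the comparison matrix of \cite[Theorem 2]{source} dominates $\left[\begin{smallmatrix}\theta&1\\0.3&0\end{smallmatrix}\right]$, which is not Schur stable for $\theta\ge0.7$. On the other hand, $C_0(sI-A)^{-1}B=s/(s^2-0.3)$, so the deficiency is zero, $\mathcal{V}$ is the $x_2$-axis and $M=0$. Interval observers with finite $\mathcal{H}_\infty$ gain therefore exist for every $\theta$.

\section{Conclusion and Future Work}
The existence of ISS interval observers for all systems with given Jacobian bounds was shown to be undecidable, in CT and DT and in a fixed dimension. Every terminating sufficient test that reads only these bounds is therefore conservative. An exact test was obtained for deficiency zero, while in DT deficiency one is undecidable and the problem with a tolerance is PSPACE-complete. The dimensions in our encodings are large and were not optimized. It remains to determine the smallest dimension, and in CT the smallest deficiency, for which undecidability occurs. Our arguments also leave open the case without sensors, which in DT asks whether the joint spectral radius of an interval matrix is less than one.

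\end{document}
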